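# Mixed-model material placement at a slightly slower moving assembly line: a pseudopolynomial approximation scheme for a fixed number of models

Claude

*Autonomous unpublished manuscript*

**Abstract**
At a moving assembly line, the positions of the material boxes determine a worker's time-dependent walking times. Optimizing these positions is known to be strongly NP-hard, and it has been approached by enumeration and heuristics. We study the problem for fixed positive walking time slopes and integer box widths, with a horizon $H$ that bounds the placement area, the start time, and the makespan of each of the $m$ product models. Our main result is an algorithm with runtime $(H/\varepsilon)^{\mathcal O(m\log(1/\varepsilon))}$. On a conveyor that is slower by a fraction $\mathcal O(\varepsilon)$, its placement is at least as good as every placement that keeps the horizon at full speed. The runtime is polynomial in $H$ for fixed $m$ and $\varepsilon$. For one model, we find an exact optimum in time $H^{\mathcal O(\log H)}$ without any slowdown. Conversely, under the Exponential Time Hypothesis and for a forward slope below one, a polynomial runtime is impossible if the slowdown is omitted, if $m$ is unbounded, or if $H$ is encoded in binary. For $\varepsilon=1/H$, the exponent of our runtime is then optimal up to a factor $\mathcal O(\log\log H)$.

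**Keywords** Scheduling · Moving assembly line · Material placement · Approximation scheme · Exponential Time Hypothesis

## 1 Introduction

A worker at a car assembly line repeatedly leaves the workpiece to collect parts from boxes at the line side. Such walks can take up 10–15% of the working time (Scholl et al., 2013). Because the conveyor keeps moving, the length of a walk depends on when it begins. A planner would like to arrange the boxes so that the station can follow a conveyor that runs as fast as possible.

Klampfl et al. (2006) treat this task by nonlinear programming. Sedding (2020a) describes the walking time by a V-shaped function of the start time and studies the placement for one product model. Sedding (2024) extends this to a mix of $m$ models, which gives problem $\mathscr Pm$. The latter two articles establish strong NP-hardness and develop branch and bound methods and heuristics. Approximation schemes exist for a different problem, in which the operations are sequenced and share one ideal start time (Sedding, 2020b; Halman and Sedding, 2024). For the placement problem, we know of no published approximation scheme or subexponential exact algorithm, even for $m=1$.

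The obstacle identified in Sedding (2024) is feedback: each walk postpones all later operations, and a delay can grow exponentially. We show that this feedback also imposes structure. A long walk takes a long time, during which the workpiece moves far. Hence, only few walks of each length can pass any given point of the line.

We fix positive slopes and consider placements whose makespans stay within a horizon $H$. For a real station, $H$ is a small multiple of its length, measured in the unit in which the box widths are integers. The contributions are as follows.

- For one model, an optimal placement is found in time $H^{\mathcal O(\log H)}$ (Theorem 1). Thus, for fixed slopes, the single-model decision problem is not strongly NP-hard unless all of NP has quasi-polynomial algorithms.
- The main result is an approximation scheme with runtime $(H/\varepsilon)^{\mathcal O(m\log(1/\varepsilon))}$ (Theorem 3). If processing times shrink by the factor $1-\varepsilon$, which a slightly slower conveyor achieves, then it matches any placement within the horizon in all $m$ makespans at once.
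- Under the Exponential Time Hypothesis (ETH) and for a forward slope $a<1$, a polynomial runtime needs each of the three provisos: the slowdown, the fixed number of models, and the unary horizon. Moreover, the runtime $H^{\mathcal O(m\log H)}$ at $\varepsilon=1/H$ is nearly matched by a lower bound of $H^{\Omega(m\log H/\log\log H)}$ (Theorem 2).

Several tools are borrowed. Comparing a slightly relaxed solution with the unrelaxed optimum follows Hochbaum and Shmoys (1987) and Kalyanasundaram and Pruhs (2000). Dynamic programming over a dissection with few crossings follows Arora (1998). Enumerating count vectors over logarithmically many size classes appears in Chekuri and Khanna (2005). One lower bound uses the routing idea of Marx (2010), in the version with Beneš networks by Curticapean et al. (2024). Another starts from a theorem of Knop et al. (2020).

## 2 Modeling

### 2.1 Optimization problem

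We use the model of Sedding (2024), translated so that the placement area begins at $0$. The offset $V$ of that article becomes the start time $t_0=-V$. This shifts all makespans by the same constant.

Throughout, rational slopes $0<a\le1$ and $b>0$ are fixed. We write
$$f(z)=\max\{-az,\ bz\},\qquad \mu=\min\{a,b\},$$
so that $f(z)\ge\mu|z|$.

**Definition 1** (Problem $\mathscr Pm$) An instance has a rational start time $t_0$ and models $i=1,\dots,m$ with rational shares $r_i\ge0$ that sum to one. Model $i$ processes $n_i\ge1$ jobs in the fixed order $(i,1),\dots,(i,n_i)$. Job $(i,j)$ has a rational assembly time $\ell_{i,j}\ge0$ and its own box of integer width $w_{i,j}\ge1$. Let $n$ be the number of jobs and $W$ the total width.

A *placement* $\pi$ partitions $[0,W)$ into intervals $[\pi_{i,j},\pi_{i,j}+w_{i,j})$. If job $(i,j)$ starts at $t$, it completes at $t+\ell_{i,j}+f(t-\pi_{i,j})$. Processing the jobs of model $i$ consecutively from $t_0$ gives its last completion time, or *makespan*, $C_i(\pi)$. The objective is to minimize $\phi(\pi)=\sum_i r_iC_i(\pi)$.

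**Definition 2** A *horizon* is an integer $H\ge\max\{2,W,|t_0|\}$. A placement is *$H$-bounded* if $C_i(\pi)\le H$ for all $i$.

Note that $m\le n\le W\le H$, and that the box positions are distinct integers. Constants in $\mathcal O$-terms may depend on the slopes. Runtimes omit a factor polynomial in the encoding length of the input. Logarithms are binary unless a base is given.

### 2.2 Slowing the conveyor

For $0<\sigma\le1$, we say that at *speed* $\sigma$, a job started at $t$ completes at
$$t+\sigma\big(\ell_{i,j}+f(t-\pi_{i,j})\big).\tag{1}$$
The resulting makespans and objective are denoted by $C_i^\sigma(\pi)$ and $\phi^\sigma(\pi)$. As $a\le1$, expression (1) is nondecreasing in $t$. We refer to this as *monotonicity*.

**Remark 1** Time is measured in conveyor travel. For a worker who is $v>1$ times as fast as the conveyor and walks beside it, the slopes are $a=2/(v+1)<1$ and $b=2/(v-1)$ (Sedding, 2024).

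Multiply the conveyor's velocity by $\rho=1-2\varepsilon>0$, and leave the worker unchanged. The assembly times are then multiplied by $\rho$, and the slopes by
$$\frac{\rho(v+1)}{v+\rho}\le\frac{2\rho}{1+\rho}\le 1-\varepsilon\qquad\text{and}\qquad\frac{\rho(v-1)}{v-\rho}\le\rho .$$
By monotonicity, the makespans on this line are at most $C_i^{1-\varepsilon}(\pi)$. Hence, speed $1-\varepsilon$ costs at most a fraction $2\varepsilon$ of the output rate.

## 3 Structure of the walks

All our results rest on counting the walks that pass a point. For later rounding, we allow the worker to wait.

**Definition 3** A *$\sigma$-timetable* for a placement $\pi$ consists of starts $s_{i,1}=t_0,s_{i,2},\dots,s_{i,n_i}$ and an end time $s_{i,n_i+1}$ for each model, such that
$$s_{i,j+1}\ge s_{i,j}+\sigma\big(\ell_{i,j}+f(s_{i,j}-\pi_{i,j})\big).\tag{2}$$
The *distance* of job $(i,j)$ is $|s_{i,j}-\pi_{i,j}|$. The job *spans* every point of the closed interval between $s_{i,j}$ and $\pi_{i,j}$.

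**Lemma 1** *Consider a $\sigma$-timetable whose end times are at most a horizon $H$, and let $\gamma=\sigma\mu$.*

*(a) For $d>0$, at most $m(1+L/(\gamma d))$ jobs of distance at least $d$ start in any interval of length $L$.*

*(b) Any point is spanned by at most $5m/\gamma$ jobs with distance in $[d,2d)$, and by at most*
$$q=2+\lceil(5m/\gamma)(2+\log H)\rceil$$
*jobs in total.*

*(c) For integers $x$ and $L\ge2$, some integer in $[x+L/4,\,x+3L/4]$ is spanned by at most $2+32m/\gamma$ jobs of distance below $L$.*

**Proof** Associate the interval $[s,s+\gamma d)$ with a job of start $s$ and distance $d$. By (2), these intervals are disjoint within each model. This gives (a).

A job of distance below $2d$ that spans $z$ starts in $[z-2d,z+2d]$. So (a) and $\gamma\le1$ give the first claim of (b). At most two jobs of distance below $1$ span $z$, because their positions are distinct integers in $(z-1,z+1)$. All distances are at most $2H$. Summing over $d=1,2,4,\dots$ gives the second claim.

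In (c), there are at least $\lfloor L/2\rfloor\ge L/4$ candidate integers. Consider the jobs with distance in $[1,L)$ that span a candidate. Their associated intervals lie in $[x-L,x+3L]$, so their distances sum to at most $4mL/\gamma$. A job of distance $d\ge1$ spans at most $2d$ integers. Hence, some candidate is spanned by at most $32m/\gamma$ of these jobs. Jobs of distance below $1$ add at most two. □

## 4 Computational complexity

### 4.1 Exact solution for one model

**Theorem 1** *For fixed slopes, $\mathscr P1$ is solved exactly in time $H^{\mathcal O(\log H)}$, where $H$ is the smallest horizon that is at least the optimal makespan.*

**Proof** We omit the model index and first assume that a horizon $H$ at least the optimal makespan is given. Take an optimal placement with start times $t_1,\dots,t_n$. Let $O_j$ be the part of $[0,W)$ occupied by the boxes of the first $j$ jobs.

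The boxes with position at most $t_j$ occupy one interval, which may be empty. We obtain $O_j$ from it by removing the boxes of jobs $k>j$ with $\pi_k\le t_j\le t_k$, and adding those of jobs $k\le j$ with $t_k\le t_j<\pi_k$. All these jobs span $t_j$. By Lemma 1(b), $O_j$ is a union of at most $q+1$ half-open intervals with integer endpoints. Call such subsets of $[0,W)$ *simple*. There are at most $(W+1)^{2q+2}=H^{\mathcal O(\log H)}$ of them.

Let $T(0,\emptyset)=t_0$, and $T(0,O)=\infty$ for $O\ne\emptyset$. For $j\ge1$ and simple $O$, let $T(j,O)$ be the minimum of
$$t+\ell_j+f(t-x),\qquad t=T(j-1,O'),$$
over all integers $x$ and simple sets $O'$ such that $O$ is the disjoint union of $O'$ and $[x,x+w_j)$. Each finite value is attained by an arrangement of the first $j$ boxes on $O$. By monotonicity and induction, $T(j,O_j)$ is at most the completion time of job $j$ in the optimal placement. Thus, $T(n,[0,W))$ is optimal. All values have polynomial bit length.

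If $H$ is unknown, we begin with the smallest horizon and double it until the returned makespan does not exceed it. □

Theorem 1 delimits the known hardness results. Unless NP has quasi-polynomial algorithms, a reduction to $\mathscr P1$ with polynomially bounded data must use slopes that vary with the instance, or a superpolynomial makespan threshold. The general definition of $\mathscr Pm$ excludes neither. Similarly, the reduction for $m\ge2$ in Sedding (2024) uses a model of share zero, whose makespan is unrestricted.

### 4.2 A reduction from tuple selection

In the remainder of Sect. 4, we assume $a<1$. All lower bounds concern the following task.

**Definition 4** (Gap problem at speed $\sigma$) Given an instance of $\mathscr Pm$ with $t_0=0$ and equal shares, distinguish between these cases:

- Yes: a $W$-bounded placement exists.
- No: $\phi^\sigma(\pi)>2^{n^{1/6}}W$ for every placement $\pi$.

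**Definition 5** (Tuple Selection) An instance has $mk$ nonempty families $F_{i,g}$, $i\le m$, $g\le k$, of $c$-tuples of positive integers, called *items*. It also has $B\ge1$ bins of positive integer sizes $z_1,\dots,z_B$.

- It is *solvable* if one can pick one tuple from each family and distribute the picked items so that each bin receives exactly its size.
- It is *$\sigma$-coverable* if, for some integer $u\ge0$, one can discard at most $u$ bins, pick at most $mk-u$ tuples, and distribute picked items so that each remaining bin $\beta$ receives at least $\sigma z_\beta-1/4$. Here, a family may supply several tuples.

**Lemma 2** *Fix a rational $\sigma_0\in(0,1]$. A Tuple Selection instance with encoding length $N$ and largest item or bin size $z_{\max}$ can be transformed in polynomial time into a $\mathscr Pm$ instance with $t_0=0$, equal shares, and $W\le2^{\mathcal O(ck)}N^{\mathcal O(1)}z_{\max}$, such that the following holds.*

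*(i) If the given instance is solvable, then a $W$-bounded placement exists.*

*(ii) If $\phi^\sigma(\pi)\le2^{n^{1/6}}W$ for some $\pi$ and $\sigma\in[\sigma_0,1]$, then the given instance is $\sigma$-coverable.*

*Moreover, $W$ is at least four times the sum of all items.*

The idea is that the bins lie at the beginning of the line and must be filled with boxes of later jobs. Walking back to such a box takes so long that the workpiece passes one of a few very wide boxes. This limits the number of tuples that can be used.

**Proof** *Construction.* Model $i$ consists of the following *blocks*, in this order. Assembly times that are not mentioned are zero.

1. For $\beta=1,\dots,B$, a *bin block*: one job of width $1$ and assembly time $Qz_\beta$.
2. A *transit block*: one job of assembly time $X$. For $i=1$, its box has width $X$ and is called *wall* $0$. For $i>1$, its width is $1$.
3. For $g=1,\dots,k$, *stage* $g$. For $i=1$ only, it begins with a *wall block* of two jobs. Their boxes are a *spacer* of width $S$ and *wall* $g$ of width $\lambda^gX$, in this order. Then, for every $i$, the stage has a *tuple block* for each tuple in $F_{i,g}$. This block has $c$ jobs, whose widths are $Q$ times the items.

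Let $\nu$ be the number of these jobs plus $\lceil\log z_{\max}\rceil$, raised to a sufficiently large constant if necessary. Before every block, and at the end of every model, insert a *burst* of $\nu^4$ *marker* jobs of width $1$. Then $n\le3\nu^5\le\nu^6$.

Set $Q=4n$. Let $A_0$ be the total width of all boxes other than spacers and walls, and set
$$S=\Big\lceil\frac{A_0}{1-a}\Big\rceil,\quad A=A_0+kS,\quad X=1+\Big\lceil\frac{A}{\sigma_0^2\mu}\Big\rceil,\quad\lambda=\lceil3(1+b)^c\rceil .$$
Thus, $A$ is the total width of all boxes other than walls. The stated bounds on $W$ follow. Since $ck\le\nu$, we also have $\log W=\mathcal O(\nu)$.

*Proof of (i).* We regard each burst as attached to the block after it, and place the boxes from left to right as follows.

- For each $\beta$, place the burst and box of bin block $\beta$ of every model. Then place the picked items assigned to bin $\beta$.
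- For $i=m,\dots,1$, place the burst and box of the transit block. Wall $0$ comes last.
- For each $g$, place the burst of the wall block and the spacer. Then place, model by model, the bursts and tuple blocks of stage $g$ that follow in job order, up to and including the burst of the picked tuple. Then place wall $g$. Then place the tuple blocks after the picked ones, with their bursts.
- Place the final bursts.

Boxes within each listed group of a model keep their job order.

We show by induction that every job other than a picked item starts no later than its position. Such a job completes no later than its position plus its assembly time. This yields the claim for its successor, except in the following two situations.

First, consider the job of wall $g\ge1$. It starts no later than the spacer's position $y$. Hence, it completes by $y+a(S+A_0)\le y+S$, and its successor's box lies after the spacer.

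Second, consider a picked tuple of stage $g$. It starts no later than the position $P$ of wall $g$, and its boxes lie in $[0,P]$. For $t\ge P$, such a job completes by $(1+b)t$ if it starts by $t$. Moreover,
$$P\le A+\sum_{h<g}\lambda^hX\le3\lambda^{g-1}X .$$
So the block completes by $(1+b)^cP\le\lambda^gX$. Its successor's box lies after wall $g$.

This proves the claim. In particular, every model finishes by $W$.

*Proof of (ii).* Every makespan at speed $\sigma$ is at most $m2^\nu W$. By Lemma 1(b), each point is spanned by $\mathcal O(\nu^2)$ jobs. The marker boxes form at most $\nu+1$ maximal contiguous clusters. A marker that starts outside the closure of its cluster spans an endpoint of that cluster. Therefore, only $\mathcal O(\nu^3)<\nu^4$ markers do so.

Hence, each burst has a *checkpoint*: a start time of one of its markers that lies in $[0,W]$ and is not interior to any non-marker box. The *stretch* of a block is the interval between the checkpoints of its two adjacent bursts. It is at least as long as the block's processing time. A non-marker box either lies within a stretch or avoids its interior. The stretches of one model have disjoint interiors.

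Let $\tau$ be the smallest left endpoint of the stretch of a transit block, attained in model $i^*$. Call a non-marker box *early* if it lies in $[0,\tau]$. Call a wall block or tuple block *active* if one of its boxes is early.

Every job of a stage starts at $\tau+\sigma X$ or later. So an active block takes at least $\sigma^2bX>A$ time. A transit block takes at least $\sigma X>A$ time. Thus, the stretch of each active block and of each transit block contains a wall. That wall is not early.

Suppose that $u_0$ walls and $u_1$ spacers are early, and let $u=u_0+u_1$. There are $k+1$ walls, so each model has at most $k-u_0$ active blocks. In total, at most $mk-u_0$ blocks are active, and at least $u_1$ of them are wall blocks. We pick the active tuple blocks, of which there are at most $mk-u$.

Discard each bin whose stretch in model $i^*$ contains a wall or a spacer. These are at most $u$ bins. The stretch of any other bin $\beta$ has length at least $\sigma Qz_\beta$. Boxes of width $1$ cover at most $n=Q/4$ of it. The rest is covered by early item boxes within the stretch, and we assign these items to $\beta$. □

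### 4.3 Lower bounds on the runtime

We use four known facts.

- Exact Cover by 3-Sets is NP-complete (Garey and Johnson, 1979).
- Under ETH, there is a constant $\zeta>0$ such that 3-SAT with at most four occurrences per variable, and $M$ literal occurrences in total, cannot be solved in time $\mathcal O(2^{\zeta M})$ (Impagliazzo et al., 2001; Tovey, 1984).
- Under ETH, no algorithm decides in time $2^{o(d\log d)}$ whether $\mathbf A\mathbf x=\mathbf y$ has a nonnegative integer solution. Here, $\mathbf A$ is a $0/1$ matrix with $d$ rows and $\mathcal O(d\log d)$ columns, and $\mathbf y$ has nonnegative integer entries of value $\mathcal O(d\log d)$ (Knop et al., 2020, Theorem 1).
- For a power of two $p\ge2$, the Beneš network is a connected directed graph with $p$ inputs and $p$ outputs of degree one, and $\mathcal O(p\log p)$ switches. Each switch has two incoming and two outgoing wires. Every bijection from inputs to outputs can be routed, in polynomial time, by paths that use each wire exactly once (Beneš, 1964).

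**Theorem 2** *Fix slopes $0<a<1$ and $b>0$.*

*(a) Under ETH, there is a constant $c_0>0$ such that, for every fixed $m\ge1$, the gap problem at speed $1-1/W$ cannot be solved in time $\mathcal O(W^{c_0m\log W/\log\log W})$.*

*(b) For every fixed rational $\sigma\in(0,1]$, the gap problem at speed $\sigma$ is NP-hard for $m=1$ if numbers are encoded in binary.*

*(c) Under ETH, for every fixed rational $\sigma\in(0,1]$, the gap problem at speed $\sigma$ cannot be solved in time $W^{o(\log\log W)}$ if $m$ is part of the input.*

**Proof** *Part (a).* Take a formula as above, with $M$ large compared to $m$. Let $p$ be a power of two within a factor two of $\sqrt{mM/\log M}$, and let $h=\lceil M/p\rceil+3$.

Split the clauses into $p$ groups with at most $h$ occurrences each. Split the variables in the same way. Each occurrence joins a clause group to a variable group. Dummy occurrences make this bipartite multigraph $h$-regular, so it decomposes into $h$ perfect matchings. Route each matching through the Beneš network, with the clause groups as inputs and the variable groups as outputs. Each wire then carries $h$ occurrences. Subdivide one wire by fewer than $m$ nodes so that the number of nodes is a multiple $mk$ of $m$.

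A *label* of a wire assigns a truth value to the variable of each of its $h$ occurrences, separately for each occurrence. A labeling of the wires at a node is *admissible* in the following cases:

- At an input, it satisfies the clauses of the group.
- At an output, it gives equal values to the occurrences of each variable.
- At any other node, each occurrence has the same value on entering and leaving.

Each node has at most $4^h$ admissible labelings. We may assume that it has at least one. The formula is satisfiable if and only if some labeling of all wires is admissible at every node.

Give each pair of a wire $e$ and a label $\xi$ its own odd positive code $\chi(e,\xi)\le R$, where $R=\mathcal O(mk2^h)$. Each node yields one family, with one tuple per admissible labeling. An outgoing wire with code $\chi$ contributes the *offsets* $\chi,\chi,-2\chi$. An incoming wire contributes $-\chi,-\chi,2\chi$. Pad with zeros to $c=12$ offsets. The items are $7R$ plus the offsets, so they lie in $[5R,9R]$, and each tuple sums to $84R$. There are $6mk$ bins of size $14R$.

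If the formula is satisfiable, then the offsets of the corresponding tuples can be paired with their negatives. So the instance is solvable.

Apply Lemma 2 with $\sigma_0=1/2$, and suppose that the instance is $(1-1/W)$-coverable. As $W\ge28R$ and items are integers, each remaining bin receives at least $14R$. Comparing totals gives $6(mk-u)\ge6mk-u$, so $u=0$. Thus, exactly $mk$ tuples are picked, all their items are used, and each bin is filled exactly. Each bin therefore holds two items with opposite offsets.

Count the odd offsets $\pm\chi(e,\xi)$. This shows that both end nodes of $e$ supply equally many tuples with label $\xi$ on $e$. Summing over $\xi$, adjacent nodes supply equally many tuples. By connectivity, each node supplies exactly one, and the labels agree on every wire. So the formula is satisfiable.

Finally, we have
$$\log W=\mathcal O(k+h+\log m)\le c_1\sqrt{M\log M/m},$$
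where $c_1$ depends only on the slopes. For large $M$, the runtime in (a) is therefore $\mathcal O(2^{3c_0c_1^2M})$. The construction takes time $2^{o(M)}$. This contradicts ETH if $3c_0c_1^2<\zeta$.

*Parts (b) and (c).* Consider the question whether $\mathbf y\in\{0,\dots,\kappa\}^d$ is a sum of exactly $\kappa\ge1$ columns of a $0/1$ matrix, with repetition allowed. Let $\Lambda=\lceil2/\sigma\rceil$, and choose any $m,k$ with $mk=\kappa$.

Each column gives a tuple of $c=2d$ items. For row $e=1,\dots,d$, it contains $\Lambda^{4e}$ and $\Lambda^{4e+3}$ if the entry is $1$. Otherwise, it contains $\Lambda^{4e+1}$ and $\Lambda^{4e+2}$. Every family consists of all these tuples. There are $y_e$ bins of each size $\Lambda^{4e},\Lambda^{4e+3}$, and $\kappa-y_e$ bins of each size $\Lambda^{4e+1},\Lambda^{4e+2}$.

If the answer is yes, then the instance is solvable. Conversely, let it be $\sigma$-coverable. Each remaining bin needs an item, so $2d(\kappa-u)\ge2d\kappa-u$. Hence $u=0$, exactly $\kappa$ tuples are picked, and each bin receives exactly one item.

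Since $\sigma\Lambda^x-1/4>\Lambda^{x-1}$ for $x\ge1$, an item's exponent is at least that of its bin. The exponents of the picked items and those of the bins both sum to $\kappa\sum_e(8e+3)$. So each item equals its bin size, and the picked columns sum to $\mathbf y$. By Lemma 2 with $\sigma_0=\sigma$, the gap problem thus decides the question.

Exact Cover by 3-Sets is the case with three ones per column, $\mathbf y=(1,\dots,1)$, and $\kappa=d/3$. Taking $m=1$ proves (b).

For (c), take an instance of Knop et al. with $\mathbf y\ne\mathbf 0$ and delete its zero columns. Try every $\kappa$ between $\max_ey_e$ and $\sum_ey_e$, with $m=\kappa$ and $k=1$. Then $W\le2^{\mathcal O(d)}$, so time $W^{o(\log\log W)}$ would amount to $2^{o(d\log d)}$. □

A no-instance at a speed $\sigma<1$ is also one at speed $1$. So under ETH, without a slowdown, no pseudopolynomial algorithm approximates $\mathscr P1$ within a factor $2^{n^{1/6}}$, even on instances whose optimum is at most $W$.

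## 5 Approximation scheme

The method of Theorem 1 remembers logarithmically many boxes exactly, which is too expensive for a polynomial runtime. We reduce this information in two ways. First, we cut the line only at points given by Lemma 1(c). Second, if a box is fetched from far outside an interval, then its exact place in that interval hardly matters. Such boxes are only counted, according to their approximate widths.

Let $0<\varepsilon\le1/2$, and set
$$\eta=\frac1{\lceil4/\varepsilon\rceil},\qquad\delta=\frac{\eta\mu}{3(3+b)},\qquad G=\{t_0\}\cup\big(\delta\mathbb Z\cap[-H,H]\big).$$

### 5.1 Rounding the start times

Let $E_i$ be the set of values $s+(1-\eta)(\ell_{i,n_i}+f(s-x))$ with $s\in G$ and $x\in\{0,\dots,W-1\}$.

**Lemma 3** *Every $H$-bounded placement $\pi^*$ has a $(1-\eta)$-timetable with all starts in $G$, and with end times $D_i\in E_i$ such that $D_i\le C_i(\pi^*)$.*

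**Proof** Fix a model $i$. Let $t_j$, $p_j$, and $d_j$ be the start time, processing time, and distance of its $j$th job at speed $1$. Let $t_{n_i+1}$ be its makespan.

Call job $j$ *short* if $p_j<\mu/3$. Then also $d_j<1/3$. Two consecutive jobs cannot both be short, because
$$1\le|\pi^*_{i,j+1}-\pi^*_{i,j}|\le d_j+p_j+d_{j+1}.$$

Set $s_1=t_1$ and $s_{n_i+1}=t_{n_i+1}$. For $2\le j\le n_i$, obtain $s_j$ by rounding $t_j$ to a multiple of $\delta$: downward if job $j$ is short, and upward otherwise.

For a short job, $s_j\le t_j$ and $s_{j+1}\ge t_{j+1}$. So (2) follows from monotonicity. For any other job, $s_{j+1}-s_j\ge p_j-2\delta$, while its processing time at $s_j$ is at most $p_j+(1+b)\delta$. Then (2) follows from $\eta p_j\ge(3+b)\delta$.

By (2), the starts are nondecreasing, so they lie in $[t_0,H]$ and hence in $G$. Finally, lower $s_{n_i+1}$ until the last inequality is tight. □

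### 5.2 Plans

Exchanging boxes of similar width distorts the line. A frame keeps the start and end times unaffected by this distortion.

A *frame* consists of values $D_i\in E_i$ for all $i$, and a set $Z\subseteq\{0,\dots,W\}$ of at most $2m+4$ points that includes $0$ and $W$. For a given frame, we use the following terms.

- The points of $Z$ cut $[0,W)$ into half-open *segments*. A segment is *pinned* if it contains one of $t_0,D_1,\dots,D_m$.
- A *slot* is a nonempty interval $[y,y')$ with integer endpoints that lies within a segment. If this segment is pinned, the slot must equal it.
- A *ticket* is a tuple $(i,j,s,x)$ of a job $(i,j)$, a start $s\in G$, and a nominal position $x\in\{0,\dots,W-1\}$.
- The *class* of a positive integer $w$ is $\lfloor\log_{1+\eta}w\rfloor$. The *type* of a slot consists of its segment and the class of its length. The type of a ticket consists of the segment of $x$ and the class of $w_{i,j}$.

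**Definition 6** A *plan* for a frame consists of one ticket $(i,j,s_{i,j},x_{i,j})$ per job, a partition of $[0,W)$ into slots, and a bijection between these tickets and slots, with three properties.

(P1) We have $s_{i,1}=t_0$ and, with $s_{i,n_i+1}=D_i$,
$$s_{i,j+1}\ge s_{i,j}+(1-\eta)\big(\ell_{i,j}+f(s_{i,j}-x_{i,j})\big).\tag{3}$$

(P2) A ticket $(i,j,s,x)$ and its slot $[y,y')$ have the same type, and $|y-x|\le\eta|s-x|$.

(P3) The length of each segment equals the total width of the jobs whose nominal position lies in it.

**Lemma 4** *Given a plan, let $\pi$ place the boxes in the order of their slots. Then $C_i^{1-\varepsilon}(\pi)\le D_i$ for all $i$.*

**Proof** Let $\psi:\mathbb R\to\mathbb R$ map each slot linearly onto the interval of its box in $\pi$, and be the identity outside $[0,W)$. It is continuous and increasing. By (P2), its slopes lie between $1/(1+\eta)$ and $1+\eta$.

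By (P2) and (P3), $\psi$ fixes every point of $Z$. A pinned segment is a single slot, so $\psi$ is the identity on it. Hence, $\psi$ fixes $t_0$ and all $D_i$.

We show by induction that, at speed $1-\varepsilon$, job $(i,j)$ starts by $\psi(s_{i,j})$ and completes by $\psi(s_{i,j+1})$. Write $s=s_{i,j}$, $s'=s_{i,j+1}$, $x=x_{i,j}$, and $\ell=\ell_{i,j}$. Let $y$ be the left end of the job's slot, so that $\pi_{i,j}=\psi(y)$.

By (P2), $s-y$ equals $s-x$ times a factor in $[1-\eta,1+\eta]$. Therefore,
$$f(\psi(s)-\psi(y))\le(1+\eta)f(s-y)\le(1+\eta)^2f(s-x).$$
Also, $1-\varepsilon\le(1-\eta)^4\le(1-\eta)/(1+\eta)^3$. By monotonicity and (3), the job completes by
$$\psi(s)+(1-\varepsilon)(1+\eta)^2\big(\ell+f(s-x)\big)\ \le\ \psi(s)+\frac{s'-s}{1+\eta}\ \le\ \psi(s').$$
For the last job, $\psi(s')=D_i$. □

### 5.3 Dynamic program

Fix a frame. We assemble a plan from parts and record only what is still unmatched. This record is an integer vector, called a *balance*. Its unit vectors are denoted by
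$$\mathrm{time}(i,j,s),\quad\mathrm{edge}(y),\quad\mathrm{ticket}(\theta),\quad\mathrm{open}(T),\quad\mathrm{width}(\Sigma),$$
for starts or end times $s$, integers $0\le y\le W$, tickets $\theta$, types $T$, and segments $\Sigma$.

There are three kinds of *parts*.

- A *step* is a ticket $\theta=(i,j,s,x)$ with a successor time $s'$ that satisfies (3). Here, $s'\in G$ if $j<n_i$, and $s'=D_i$ otherwise. If $x$ lies in segment $\Sigma$, its balance is
$$\mathrm{time}(i,j+1,s')-\mathrm{time}(i,j,s)+\mathrm{ticket}(\theta)+w_{i,j}\,\mathrm{width}(\Sigma).$$
- An *open slot* $[y,y')$ of type $T$ has balance $\mathrm{edge}(y')-\mathrm{edge}(y)+\mathrm{open}(T)$.
- An *assigned slot* is a slot $[y,y')$ with a ticket $\theta$ that satisfies (P2). Its balance is $\mathrm{edge}(y')-\mathrm{edge}(y)-\mathrm{ticket}(\theta)$.

The balance of a multiset of parts is the sum of their balances. The target is
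$$\Delta^*=\sum_i\big(\mathrm{time}(i,n_i+1,D_i)-\mathrm{time}(i,1,t_0)\big)+\mathrm{edge}(W)-\mathrm{edge}(0)+\sum_\Sigma|\Sigma|\,\mathrm{width}(\Sigma).$$

Let $K_1=\lceil c_2m\log(1/\eta)\rceil$ and $K_2=\lceil c_2m\log H\rceil$, where $c_2$ is a sufficiently large constant that depends only on the slopes. A balance is *small* if

- its time, edge, and ticket entries have absolute values that sum to at most $K_1$,
- its open entries are nonnegative and sum to at most $K_2$, and
- its width entries lie in $\{0,\dots,W\}$.

A *state* is a pair $(U,\Delta)$. Here, $U\subseteq[-H-1,H+1)$ is a nonempty half-open interval with integer endpoints, and $\Delta$ is a small balance. The dynamic program computes all states that can be derived by the following rules. A rule is applied only if the resulting balance is small.

(R1) Derive $(U,\Delta)$ if $\Delta$ is zero, the balance of a step, or the balance of an open slot whose left end is in $U$.

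(R2) From $(U_1,\Delta_1)$ and $(U_2,\Delta_2)$, derive $(U,\Delta_1+\Delta_2)$ for any $U\supseteq U_1\cup U_2$.

(R3) From $(U,\Delta)$, derive $(U,\Delta-\mathrm{open}(T)-\mathrm{ticket}(\theta))$ for a ticket $\theta=(i,j,s,x)$ of type $T$. This requires that the entry of $\Delta$ at $\mathrm{open}(T)$ is positive, and that $|y-x|\le\eta|s-x|$ for every integer $y\in U$.

**Lemma 5** *A derivation of a state with balance $\Delta^*$ yields a plan.*

**Proof** Every derived state $(U,\Delta)$ has a *witness*: a multiset of parts with balance $\Delta$ whose open slots all have their left end in $U$. This is immediate for (R1) and (R2). In (R3), the witness contains an open slot of type $T$. Its left end lies in $U$, so assigning $\theta$ to it satisfies (P2).

Consider a witness for $\Delta^*$. By the time entries, the steps of model $i$ form an integral flow of value one in an acyclic graph. Thus, they form a single path, which has one step per job and satisfies (P1). Likewise, the edge entries show that the slots partition $[0,W)$.

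The open entries vanish, so all slots are assigned. The ticket entries vanish, so the tickets of the slots are exactly those of the steps. The width entries give (P3). □

The next lemma shows that small balances suffice.

**Lemma 6** *For every $H$-bounded placement $\pi^*$, there is a frame with $D_i\le C_i(\pi^*)$ for all $i$, in which a state with balance $\Delta^*$ is derived.*

**Proof** Take the timetable and the $D_i$ of Lemma 3. Lemma 1 applies to it with $\gamma\ge\mu/2$. Let $Z$ consist of $0$, $W$, and both ends of every box interval of $\pi^*$ that contains one of $t_0,D_1,\dots,D_m$. Then all box intervals are slots. Each job has its slot, its ticket $(i,j,s_{i,j},\pi^*_{i,j})$, and its step with successor time $s_{i,j+1}$.

*Dissection.* Split $[-H-1,H+1)$ recursively at the points of Lemma 1(c), down to unit intervals. In the resulting tree, each child has at least a quarter of its parent's length. Call a job *near* for a tree interval $U$ if its distance is below $|U|/\eta$, and *far* otherwise.

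Each endpoint of $U$ is spanned by $\mathcal O(m\log(1/\eta))$ near jobs. Indeed, no job spans an endpoint of the root. Any other endpoint is the splitting point of an ancestor of some length $L\ge|U|$. Lemma 1(c) bounds the spanning jobs of distance below $L$. Lemma 1(b), applied $\lceil\log(1/\eta)\rceil$ times, bounds those with distance in $[L,L/\eta)$.

*Balances.* Let $\Delta_U$ be the balance of the steps of all jobs that start in $U$, together with the slots of all jobs positioned in $U$. Among these slots, those of near jobs are assigned their own tickets, and those of far jobs are open. We check that $\Delta_U$ is small.

The jobs of a model that start in $U$ are consecutive, and so are the slots with left end in $U$. Thus, the time and edge entries telescope, and their absolute values sum to at most $2m+2$. The width entries lie between $0$ and $W$.

If both the start and the position of a job lie in $U$, then it is near and its ticket cancels. So a job with a nonzero ticket entry has exactly one of the two in $U$, and it spans an endpoint of $U$. There are $\mathcal O(m\log(1/\eta))$ such near jobs. A far job has a nonzero ticket entry only if it starts in $U$. By Lemma 1(a), there are $\mathcal O(m)$ such jobs.

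The job of an open slot is far, so it starts outside $U$ and spans an endpoint of $U$. By Lemma 1(b), there are $\mathcal O(m\log H)$ open slots.

*Derivation.* We derive $(U,\Delta_U)$ from the leaves upward.

A leaf $U=[z,z+1)$ contains the left end of at most one slot. Also, $\mathcal O(m)$ jobs start in it: Lemma 1(a) bounds those of distance at least $1$, and the others have position $z$ or $z+1$. We add these parts one at a time with (R1) and (R2). If the slot must be assigned, then (R3) applies, because $z$ is the only integer in $U$.

Now let $U$ have children $U_1,U_2$. In the state of $U_k$, assign the slots of those jobs that are far for $U_k$ but near for $U$. Rule (R3) applies, since such a job is positioned in $U_k$ and its distance $d$ satisfies $|U_k|\le\eta d$. These jobs have distance at least $|U|/(4\eta)$ and start in an interval of length $3|U|/\eta$. By Lemma 1(a), there are $\mathcal O(m)$ of them. Then (R2) gives $(U,\Delta_U)$.

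Thus, all intermediate balances are small if $c_2$ is large enough. At the root, all jobs are near, so the balance is $\Delta^*$. □

### 5.4 Runtime and guarantee

**Theorem 3** *Fix slopes $0<a\le1$ and $b>0$. Given a $\mathscr Pm$ instance, a horizon $H$, and a rational $\varepsilon\in(0,1/2]$, a list of placements with the following property is computed in time*
$$(H/\varepsilon)^{\mathcal O(m\log(1/\varepsilon))}.$$
*For every $H$-bounded placement $\pi^*$, the list contains a placement $\pi$ with*
$$C_i^{1-\varepsilon}(\pi)\le C_i(\pi^*)\qquad\text{for all }i=1,\dots,m.$$
*In particular, if an $H$-bounded placement exists, then the list member that minimizes $\phi^{1-\varepsilon}$ satisfies $\phi^{1-\varepsilon}(\pi)\le\phi(\pi^*)$ for every $H$-bounded $\pi^*$.*

**Proof** Run the dynamic program for each frame. Whenever it reaches $\Delta^*$, add the placement from Lemmas 5 and 4 to the list. Lemma 6 gives the guarantee.

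There are $(H/\varepsilon)^{\mathcal O(m)}$ frames and $\mathcal O(H^2)$ intervals $U$. It remains to count the small balances of a frame.

There are $(H/\varepsilon)^{\mathcal O(1)}$ time, edge, and ticket coordinates. So these entries can be chosen in $(H/\varepsilon)^{\mathcal O(K_1)}$ ways. The width entries can be chosen in $H^{\mathcal O(m)}$ ways.

The number $K_3$ of types is at most $(2m+3)(1+\log_{1+\eta}W)=\mathcal O(K_2/\eta)$. Hence, the number of choices for the open entries is
$$\binom{K_2+K_3}{K_2}\le\Big(\mathrm e\Big(1+\frac{K_3}{K_2}\Big)\Big)^{K_2}=(1/\eta)^{\mathcal O(m\log H)}=H^{\mathcal O(m\log(1/\varepsilon))}.$$

All derivable states are found in time polynomial in the number of states and parts. We store one witness per state, with multiplicities in binary. Their bit length is at most linear in the number of states, since each rule combines at most two witnesses. □

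With $H=W$ and $\varepsilon=1/W$, Theorem 3 solves the gap problem of Theorem 2(a) in time $W^{\mathcal O(m\log W)}$. For $a<1$ and under ETH, this exponent is thus optimal up to a factor $\mathcal O(\log\log W)$.

The list does not depend on the production shares. It therefore serves every model mix, as well as individual limits on the makespans. By Remark 1, if some placement meets given limits of at most $H$, then a listed placement meets the same limits at $1-2\varepsilon$ times the conveyor velocity. It needs no additional line side space and leaves no gaps.

## 6 Conclusion

For fixed slopes and a fixed number of models, the best placement within a horizon can be matched at an arbitrarily small fixed loss of conveyor velocity, in time polynomial in that horizon. For one model, the exact optimum takes quasi-polynomial time in the horizon. Under ETH and for $a<1$, the latter runtime is nearly optimal, and the scheme cannot dispense with the slowdown, the fixed number of models, or the unary horizon.

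These are worst-case results. The constants in the exponents grow as the slopes become small, so we do not expect the algorithms to outperform branch and bound at present instance sizes. Also, the guarantee concerns makespans; it does not bound the relative error of the walking time alone.

It remains open whether the exact quasi-polynomial bound extends to $m\ge2$, where monotonicity no longer leaves one best completion time per state. It is also open whether $\varepsilon$ can be removed from the exponent of $H$.
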